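# How Far Can Robust and Globally Overlapping Edge-Colored Clustering Be Compressed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Crane, Lavallee, Sullivan, and Veldt extended Edge-Colored Clustering by allowing a budget $b$ of extra color assignments or node deletions. They asked whether their problems have polynomial kernels in $t+b$, where $t$ is the number of edge mistakes. We give a kernel of size $O(t^2b)$ for the globally overlapping and robust variants. We then show that instances of rank $r$ can be compressed in polynomial time to
$$\tilde O\Big(t\cdot\min\big\{\,tb,\ br,\ b+\sqrt{tbr}\,\big\}\Big)$$
bits. Our main result is that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, this expression has the optimal exponent whenever $b$ and $r$ are bounded by fixed positive powers of $t$. The lower bound needs only two colors. Under the same assumption, the optimal kernel exponent in $t+b$ is therefore three.

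## 1 Introduction

Edge-Colored Clustering (ECC) is a model for grouping data whose interactions come in categories [1, 2]. The input is a hypergraph with colored edges, and the task is to color the nodes so that few edges contain a node lacking the edge's color. Such edges are called *mistakes*.

Crane, Lavallee, Sullivan, and Veldt [6] introduced three budgeted versions for data with overlap or noise:

- Local ECC permits $b$ colors at every node.
- Global ECC permits one color per node, plus $b$ further assignments in total.
- Robust ECC permits the deletion of $b$ nodes.

They proved that deciding whether $t$ mistakes suffice is fixed-parameter tractable in $t+b$. They also reduced Global and Robust ECC to $rt+b$ nodes, where $r$ is the largest edge size. The existence of polynomial kernels in $t+b$ was left open. We answer that question and determine how far polynomial-time preprocessing can go in terms of all three parameters. Throughout, asymptotic bounds assume $t,b\ge1$.

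**Kernelization and compression.** In Section 4 we give a kernel with $O(t^2b)$ node-edge incidences for Global and Robust ECC. We then show that bounded rank allows a shorter encoding, with $\tilde O(\Gamma)$ bits, where
$$\Gamma(t,b,r)=t\cdot\min\big\{\,tb,\ br,\ b+\sqrt{tbr}\,\big\}.$$
This encoding is a *compression*, meaning that its output is an instance of a different problem. The bound has four regimes.

| Regime | Order of $\Gamma$ |
|---|---|
| $r\ge tb$ | $t^2b$ |
| $t\ge br$ | $tbr$ |
| $b\ge tr$ | $tb$ |
| each parameter is at most the product of the other two | $t\sqrt{tbr}$ |

The main step is a minimum cut computation that selects a small core of edges. A solution that deletes edges outside the core can either be moved into the core or must spend very little of its budget on a known set of nodes.

**Lower bounds.** In Section 5 we show that all four regimes are tight. Fix positive rationals $\beta,\rho$ and consider instances with $b\le t^\beta$ and $r\le t^\rho$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no compression improves on $\Gamma(t,t^\beta,t^\rho)$ by a factor $t^\varepsilon$, for any $\varepsilon>0$. For example, when $b\le t$ the optimal exponent is $3$, and it drops to $5/2$ if also $r\le t$. These bounds hold with two colors, a case in which ordinary ECC is solvable in polynomial time.

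## 2 Preliminaries

Let $H=(V,E,\ell)$ be a hypergraph whose edges are colored by $\ell$. We write $E(v)$ for the set of edges containing $v$, $d_v=|E(v)|$ for its degree, $r$ for the rank, and $\|H\|=\sum_e|e|$ for the size. Singleton and parallel edges are allowed. They can be eliminated by adding a private node to each edge, which at most doubles the size and raises the rank by one.

A *class* at $v$ is a nonempty set consisting of all edges of one color in $E(v)$. A class *survives* a set $X\subseteq E$ if it is not contained in $X$. If $n_v(X)$ classes at $v$ survive $X$, put
$$\operatorname{cost}_v(X)=\begin{cases}\max\{n_v(X)-1,\,0\}&\text{for Global ECC},\\ \mathbb 1(n_v(X)\ge2)&\text{for Robust ECC}.\end{cases}$$
For $W\subseteq V$ let $\operatorname{cost}_W=\sum_{v\in W}\operatorname{cost}_v$, and let $\operatorname{cost}=\operatorname{cost}_V$. Then $\operatorname{cost}(X)$ is the budget needed to satisfy every edge outside $X$. Enlarging $X$ never increases the cost of a node.

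A *solution* of $(H,t,b)$ is a set $X$ with $|X|\le t$ and $\operatorname{cost}(X)\le b$. Both decision problems ask whether a solution exists, and they coincide when there are two colors. We may assume $t,b\le\|H\|$, as the answer is otherwise yes.

A *compression* of size $f$ is a polynomial-time reduction to an arbitrary fixed language whose outputs have at most $f$ bits. A *kernel* outputs an instance of the same problem. The notation $\tilde O$ hides factors polylogarithmic in $t+b$.

We use two published results. The first is the case $\epsilon=1$ of the bicriteria approximations of Lee, Shin, and An.

**Proposition 2.1 ([11]).** *For Global and Robust ECC there is a polynomial-time algorithm that, given a yes-instance with $b\ge1$, finds $X_0\subseteq E$ with $|X_0|\le3t$ and $\operatorname{cost}(X_0)\le3b$.*

The second is the theorem on cross-compositions of bounded cost, which builds on [8]. We state it for the following NP-hard problem.

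> **3-SAT**
> *Input:* a CNF formula in which every clause has three literals on distinct variables.
> *Question:* is the formula satisfiable?

**Proposition 2.2 ([3]).** *Let $\theta>1$ and let $\Pi$ be a problem with parameter $t$. Suppose a polynomial-time algorithm maps any $Q$ instances of 3-SAT on the same $n$ variables to one instance of $\Pi$ with $t\le Q^{1/\theta+o(1)}n^{O(1)}$, which is a yes-instance exactly when some input formula is satisfiable. Then $\Pi$ has no compression of size $O(t^{\theta-\varepsilon})$ for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

## 3 Related work

ECC was defined for graphs by Angel et al. [2] and for hypergraphs by Amburg et al. [1]. Cai and Leung [5] and Kellerhals et al. [10] studied its parameterized complexity, and the latter gave a polynomial kernel for graphs in the number of satisfied edges. When $b=0$, our problems are equivalent to Vertex Cover [14], whose optimal compression exponent is two unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [4, 8].

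Later work on the budgeted problems has concerned approximation. Lee et al. [11] gave improved single-criterion and bicriteria algorithms, and Sairam et al. [13] replaced the deletion budget by a penalty. To our knowledge, the bound of $rt+b$ nodes in [6] is the only previous kernelization result for Global and Robust ECC.

For Local ECC, known results already give a negative answer to the kernel question. The reduction in [6] maps Set Cover with $m$ sets to an instance with $t+b<2m$. Set Cover parameterized by $m$ is Hitting Set parameterized by the universe size, which has no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [9]. We therefore consider only the other two variants.

Several of our tools have familiar sources. Rule 4 below adapts the high-degree rule of Buss [4]. Confining a solution by means of a polynomial-time relaxation goes back to Nemhauser and Trotter [12]. Our lower bound follows the general plan of Dell and van Melkebeek [8] and Dell and Marx [7], who pack many instances into the relations among few objects. It selects instances by binary identifiers, as in [9], and enforces consistency by the usual device of counting the edges of a clique.

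## 4 Kernelization and Compression

Every statement in this section applies to both Global and Robust ECC.

### 4.1 A polynomial kernel

If two edges of different colors share more than $b$ nodes, every solution contains one of them. Further shared nodes add no information, so we measure an edge $e$ by
$$\mu(e)=\sum_{f:\ \ell(f)\ne\ell(e)}\min\{|e\cap f|,\ b+1\}.$$
We repeatedly apply the first applicable rule below. Empty edges and isolated nodes are discarded, and we reject if $t$ or $b$ becomes negative.

1. If a class at $v$ has more than $t+1$ edges, remove $v$ from one of them.
2. (Robust ECC only.) If $d_v>2t+1$, delete $v$ and decrease $b$ by one.
3. If $v\in e$, and $|e\cap f|\ge b+2$ for every $f\in E(v)$ with $\ell(f)\ne\ell(e)$, remove $v$ from $e$.
4. If $\mu(e)>(3t+1)(b+1)$, delete $e$ and decrease $t$ by one.

**Theorem 4.1.** *In polynomial time one can either correctly reject an instance or reduce it to an equivalent instance $(H,t,b)$ with*
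$$\|H\|\le6(t+1)^2(b+1),$$
*without increasing $t$, $b$, or $r$. The reduced instance also has these properties:*

- *(K1) every class has at most $t+1$ edges;*
- *(K2) $|V|\le rt+b$;*
- *(K3) any $j$ nodes have total degree at most $(2t+1)j+(t+1)b$.*

*Proof.* Each rule decreases $\|H\|$, so the process takes polynomial time. We first check that the rules are safe.

In Rule 1, the class survives any $t$ deletions both before and after the change. In Rule 2, any $t$ deletions leave at least $t+2$ edges at $v$. These have at least two colors because Rule 1 does not apply, so $v$ always costs one.

In Rule 3, each of the edges $f$ shares at least $b+1$ nodes with $e$ both before and after the change. A solution of either instance therefore contains $e$ or contains all these edges $f$. In the first case the change does not affect the edges remaining at $v$. In the second, $v$ costs zero in both instances.

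For Rule 4, suppose a solution $X$ omits $e$. The edges of $X$ contribute at most $t(b+1)$ to $\mu(e)$. At a node $v\in e$, at most $(2t+1)\operatorname{cost}_v(X)$ edges lie outside $X$ and have a color other than $\ell(e)$. This follows from Rule 1 for Global ECC and from Rule 2 for Robust ECC. Hence $\mu(e)\le t(b+1)+(2t+1)b$. An edge to which Rule 4 applies thus belongs to every solution.

Now suppose no rule applies and $X$ is a solution. Property (K1) is immediate. By Rule 3 every node has at least two classes, so it lies in an edge of $X$ or has positive cost. This gives (K2), as in [6]. Rules 1 and 2 give $d_v\le2t+1+(t+1)\operatorname{cost}_v(X)$, which implies (K3).

By Rule 3, every incidence $(v,e)$ has a *witness*: an edge $f\in E(v)$ of another color with $|e\cap f|\le b+1$. At most $2\sum_{x\in X}\mu(x)$ incidences have their edge or their witness in $X$. Every other incidence is at one of the at most $b$ nodes of positive cost. By Rule 4 and (K3),
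$$\|H\|\le2t(3t+1)(b+1)+(3t+2)b\le6(t+1)^2(b+1).$$
All these bounds can be checked in polynomial time, and we reject if one fails. ∎

### 4.2 Finding a core

We now work with the output of Theorem 4.1. If $t=0$, we solve the instance directly. If $b=0$, we add a node lying in $t+1$ singleton edges of each of two colors and set $b=1$. This preserves the answer and (K1)–(K3). We then compute $X_0$ as in Proposition 2.1, rejecting if its guarantees fail.

Call a class *loose* if it survives $X_0$. Call a node *conflicted* if it has at least two loose classes. There are at most $3b$ conflicted nodes, and by (K3) their total degree is $O(tb)$. If $v$ has exactly one loose class, we denote it by $K_v$ and put $A_v=E(v)\setminus K_v\subseteq X_0$.

We need to track the cost of restoring deleted edges. For this purpose we give each node a family of edge sets, called its *demands*. Demands at different nodes are counted separately.

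- At a conflicted node in Robust ECC, number the loose classes in binary. For each bit position and bit value, one demand is the union of the loose classes having that value in that position.
- In all other cases, the demands of a node are its loose classes.

Since $\operatorname{cost}(X_0)\le3b$, the conflicted nodes have $\tilde O(b)$ demands in total.

**Lemma 4.2.** *Let $X_0\subseteq F\subseteq E$ and $X\subseteq E$. For every node $v$, the difference $\operatorname{cost}_v(X\cap F)-\operatorname{cost}_v(X)$ is at most the number of demands $D$ at $v$ with $D\subseteq X$ and $D\not\subseteq F$.*

*Proof.* A class $K$ that survives $X\cap F$ but not $X$ satisfies $K\subseteq X$ and $K\not\subseteq F$. In particular it is loose. Each such class raises the cost by at most one, which proves the claim when the demands are the loose classes.

At a conflicted node in Robust ECC, the cost can only rise from zero to one. In that event some such class $K$ exists, and at most one class survives $X$. Some demand contains $K$ and omits the surviving class, if there is one. This demand lies in $X$ but not in $F$. ∎

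Fix an integer $g\ge2$ and put $\sigma=\lfloor4b/g\rfloor$. A *scale* is a power of two $y$ with $1\le y\le t$. For $O\subseteq X_0\subseteq F$, let $U(F,O)$ be the set of demands that are not contained in $F$ and whose node $v$ has $\operatorname{cost}_v(O)>0$.

Choose a set $F\supseteq X_0$, which we call the *core*, and a set $O_y\subseteq X_0$ for each scale, so as to minimize
$$\Phi=\frac{|F|}{g}+\sum_y\Big(|O_y|+\frac{y}{2b}\,|U(F,O_y)|\Big).$$

**Lemma 4.3.** *A minimizer of $\Phi$ can be found in polynomial time. It satisfies $|F|=\tilde O(gt)$ and $|U(F,O_y)|=\tilde O(tb/y)$ for every scale $y$.*

*Proof.* Build a directed network with a source, a sink, and three layers of weighted vertices:

- a vertex $(x,y)$ of weight $1$ for each $x\in X_0$ and scale $y$;
- a vertex $(D,y)$ of weight $y/(2b)$ for each demand $D$ and scale $y$;
- a vertex $f$ of weight $1/g$ for each $f\in E\setminus X_0$.

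Join the source to the first layer and the third layer to the sink. Join $(D,y)$ to every $f\in D\setminus X_0$. If the node $v$ of $D$ is conflicted, join the source to $(D,y)$. Otherwise join $(x,y)$ to $(D,y)$ for every $x\in A_v$.

Suppose we remove the vertices corresponding to $F\setminus X_0$ and to the sets $O_y$. Then $(D,y)$ lies on a source-sink path exactly when $D\in U(F,O_y)$. Up to the constant $|X_0|/g$, minimizing $\Phi$ is therefore a minimum-weight vertex cut problem.

If $F$ and all the $O_y$ equal $X_0$, only demands at conflicted nodes are counted. There are $\tilde O(1)$ scales and their sum is less than $2t$, so this choice has $\Phi=\tilde O(t)$. Both bounds follow. ∎

Let $W_y=\{v:\operatorname{cost}_v(O_y)=0\}$. No conflicted node belongs to $W_y$. Call a solution $X$ *$y$-good* if
$$|X\setminus F|<2y\qquad\text{and}\qquad\operatorname{cost}_{W_y}(X)<\sigma.$$

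**Lemma 4.4.** *Every yes-instance has a solution contained in $F$ or a $y$-good solution for some scale $y$.*

*Proof.* Let $X$ be a solution with $Y=X\setminus F\ne\emptyset$, and choose the scale with $y\le|Y|<2y$. Consider
$$X'=(X\cap F)\cup O_y\subseteq F.$$

First we show that $|X'|\le|X|$. In $\Phi$, replace $F$ by $F\cup Y$ and $O_y$ by $O_y\cap X$. The sets $U$ at other scales can only shrink.

Suppose a demand at $v$ enters the set $U$ at scale $y$. Then $\operatorname{cost}_v(O_y)=0$, so $v$ is not conflicted, the demand is $K_v$, and $A_v\subseteq O_y$. Since $\operatorname{cost}_v(O_y\cap X)>0$, we have $A_v\not\subseteq X$. Since $K_v\not\subseteq F\cup Y$, we also have $K_v\not\subseteq X$. Thus $\operatorname{cost}_v(X)>0$, and at most $b$ demands enter. Minimality of $\Phi$ gives
$$|O_y\setminus X|\le\frac{|Y|}{g}+\frac{y}{2b}\cdot b\le|Y|,$$
so $|X'|\le|X|$.

Next we bound $\operatorname{cost}(X')$. Let $\Delta$ be the number of demands in $U(F,O_y)$ that are contained in $X$. Replacing $F$ by $F\cup Y$, with nothing else changed, removes all of them. Minimality gives
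$$\frac{y}{2b}\,\Delta\le\frac{|Y|}{g}<\frac{2y}{g},$$
so $\Delta\le\sigma$. Nodes of $W_y$ cost zero under $X'$. Applying Lemma 4.2 to the other nodes yields
$$\operatorname{cost}(X')\le\operatorname{cost}(X)-\operatorname{cost}_{W_y}(X)+\sigma.$$
If $\operatorname{cost}_{W_y}(X)\ge\sigma$, then $X'$ is a solution contained in $F$. Otherwise $X$ is $y$-good. ∎

### 4.3 The compression

**Theorem 4.5.** *Global and Robust ECC have compressions of size $\tilde O(\Gamma(t,b,r))$.*

*Proof.* The function $\Gamma$ is nondecreasing in each argument, so we may work with the reduced instance. We first show that every integer $g\ge2$ gives a compression of size
$$\tilde O\big(tgr+tb+t^2\lfloor4b/g\rfloor\big).\tag{1}$$

We output one *record* for each alternative in Lemma 4.4. Each record poses a question, and the target language accepts if some record has answer yes.

A record lists the classes at every node. It represents each class by some of its edges and possibly a flag. In the record, a class survives $X$ if it is flagged or has a listed edge outside $X$, and costs are computed accordingly. A record also stores the numerical parameters and marks membership in $F$ and, where relevant, in $W_y$. Edges that appear nowhere in a record are forgotten.

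Call an incidence $(v,f)$ *outer* if $f\notin F$. Every record keeps all other incidences, of which there are at most $r|F|=\tilde O(tgr)$. A class that does not meet $F$ is loose, and there are $O(tr+tb)$ loose classes by (K2) and (K3). It remains to limit the outer incidences.

*Solutions inside $F$.* Drop all outer incidences and flag their classes. This preserves the cost of every $X\subseteq F$. The record asks for a solution inside $F$. If $\sigma=0$, no solution is $y$-good, so this is the only record we need.

*Good solutions.* Suppose $\sigma\ge1$ and fix a scale $y$. We treat the nodes having outer incidences in three groups.

(a) At conflicted nodes, keep all incidences. There are $O(tb)$ of them.

(b) Let $v\notin W_y$ be a node that is not conflicted. Its outer incidences all belong to $K_v$, and $K_v\in U(F,O_y)$. If there are at least $2y$ of them, drop them and flag $K_v$. This preserves costs whenever $|X\setminus F|<2y$. At most $2y|U(F,O_y)|=\tilde O(tb)$ outer incidences remain in this group.

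(c) For the nodes in $W_y$, we repeat the idea of Section 4.1 with the smaller budget $\sigma$. For $x\in X_0$ and $f\notin F$, let $m(x,f)$ count the nodes $v\in W_y$ with $x\in A_v$ and $f\in K_v$. Put
$$\mu_y(x)=\sum_{f\notin F}\min\{m(x,f),\sigma\}.$$
Call the pair $(x,f)$ *hard* if $m(x,f)\ge\sigma$. Call $x$ *forced* if $\mu_y(x)>(2t+1)\sigma$.

A $y$-good solution $X$ meets every hard pair, since $\operatorname{cost}_{W_y}(X)<\sigma$. It also contains every forced edge. Indeed, suppose $x\notin X$. The edges $f\in X$ contribute at most $t\sigma$ to $\mu_y(x)$. The other edges contribute only through nodes of $W_y$ with positive cost. There are fewer than $\sigma$ such nodes, and each contributes at most $t+1$ by (K1).

Store the forced edges and the hard pairs whose first member is not forced. There are at most $3t(2t+1)$ such pairs. Drop an outer incidence $(v,f)$ with $v\in W_y$ if, for every $x\in A_v$, either $x$ is forced or $(x,f)$ is hard. Each remaining outer incidence in this group is counted in $\mu_y(x)$ for some unforced $x$, so at most $3t(2t+1)\sigma$ remain.

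Suppose $X$ contains the forced edges and meets the stored pairs. If all edges dropped at $v$ belong to $X$, the cost of $v$ is unchanged. Otherwise $A_v\subseteq X$, and $v$ costs zero both in $H$ and in the record.

The record at scale $y$ asks for a set $X$ such that:

- $|X|\le t$ and $|X\setminus F|<2y$;
- $X$ contains the forced edges and meets the stored pairs;
- the recorded cost is at most $b$ in total and less than $\sigma$ on $W_y$.

Under the first two conditions, recorded and true costs agree at every node. The answer is thus yes exactly when a $y$-good solution exists. There are $\tilde O(1)$ records, and Theorem 4.1 ensures that names take $\tilde O(1)$ bits. This proves (1).

It remains to choose $g$. Taking $g=4b+1$ gives size $\tilde O(tbr)$. When $r\le tb$, taking $g=\lceil\sqrt{tb/r}\,\rceil+1$ gives size $\tilde O(tb+t\sqrt{tbr})$. Theorem 4.1 alone gives $\tilde O(t^2b)$, and $t^2b<t\sqrt{tbr}$ when $r>tb$. We output the shortest encoding. ∎

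In particular, for graphs and for hypergraphs of any constant rank, $\tilde O(tb)$ bits suffice.

## 5 Lower Bounds

We pack 3-SAT formulas into a hypergraph with $g$ disjoint *blocks*. Within a block, a formula is indexed by one of $h$ *heads*, one of $s$ *addresses*, and one of $T$ *columns*. Ignoring lower-order factors, the construction has
$$t\approx T,\qquad b\approx gs,\qquad r\approx hs,$$
and it requires $gh\le T$ unless $h=1$. It stores $Tghs$ formulas. The square root in $\Gamma$ comes from the identity $ghs=\sqrt{(gh)(gs)(hs)}$.

### 5.1 The construction

**Lemma 5.1.** *Let $T$ and $s$ be powers of two, and let $g,h$ be positive integers with $gh\le T$ or $h=1$. Let $n\ge3$ and $w\ge2T$ be integers, and put $\kappa=n+\log_2s+\log_2T$. Given $Tghs$ instances of 3-SAT on the same $n$ variables, one can construct a two-colored instance $(H,t,b)$ with*
$$w\le t<(\kappa+1)w,\qquad b=O(\kappa^6gs),\qquad r=O(\kappa^6hs),$$
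*which has a solution if and only if some formula is satisfiable. The running time is polynomial in the input size and $w$.*

*Proof.* Index the formulas as $\psi(p,j,a,i)$, where
$$p\in[g],\qquad j\in[h],\qquad a\in\{0,1\}^{\log_2s},\qquad i\in\{0,1\}^{\log_2T}.$$
We use $\kappa$ Boolean variables: the $n$ formula variables, the bits of the address $a$, and the bits of the column $i$.

Let $N=\binom n3$. There are $8N$ possible clauses on the formula variables, and every assignment falsifies exactly $N$ of them. Put
$$q=8Ns,\qquad M=\kappa q,\qquad P=\binom\kappa2.$$
The construction has two modes. In *mode I*, used when $gh\le T$, set $\eta=gh-1$ and $\nu=1$. In *mode II*, used otherwise, we have $h=1$ and set $\eta=0$ and $\nu=g$. A solution will delete $\eta$ heads and keep $\nu$. Set
$$t=\kappa w+(T-1)+\eta,\qquad b=(4g-1)PM+\nu q-N.$$
Since $T-1+\eta<w$, we have $t<(\kappa+1)w$.

Each block $p$ has its own copy of the following edges.

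- For each of the $2\kappa$ literals $\lambda$, a *bundle* of $w$ blue edges.
- For each column $i$, a blue edge $c_i$.
- For each $j\in[h]$, a red *head*. In mode I this is one edge. In mode II it is $t+1$ parallel edges, so no solution deletes it entirely.

Let $S_\lambda$ consist of the bundle of $\lambda$ and, if $\lambda$ is a literal of a column bit, all edges $c_i$ for which $i$ makes $\lambda$ false. The nodes of block $p$ are of two kinds.

- **Guards.** For each of the $4P$ unordered pairs $\lambda,\lambda'$ of literals on different variables, add $M$ nodes. Each lies in all edges of $S_\lambda\cup S_{\lambda'}$ and in $t+1$ red singleton edges of its own.
- **Tests.** For each head $j$, address $a$, and possible clause $C$, add a node $(j,a,C)$. It lies in head $j$, in the bundles of the address literals true under $a$, and in the bundles of the negations of the three literals of $C$. It lies in $c_i$ exactly when $C$ is a clause of $\psi(p,j,a,i)$.

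Each head contains $q$ tests. Every edge lies within one block, and a block has $4PM+hq=O(\kappa^6hs)$ nodes. This bounds the rank, and the bound on $b$ follows from its definition. A node costs one if it retains both a red and a blue edge, and zero otherwise.

First, suppose that an assignment $\xi$ satisfies $\psi(p,j,a,i)$. In block $p$, delete $S_\lambda$ for the $\kappa$ literals true under $(\xi,a,i)$. This removes $\kappa$ bundles and all column edges of the block except $c_i$. In mode I, also delete every head other than head $j$ of block $p$. We have deleted exactly $t$ edges.

The guards cost $(4g-1)PM$. The surviving heads contain $\nu q$ tests. Consider the $N$ tests $(j,a,C)$ of block $p$ for which $\xi$ falsifies $C$. None of these clauses belongs to $\psi(p,j,a,i)$, so none of these tests lies in $c_i$. They have therefore lost all their blue edges, and the total cost is at most $b$.

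Conversely, let $X$ be a solution. Since $t<(\kappa+1)w$, it contains at most $\kappa$ whole bundles.

We claim that the tests cost at least $\nu q-\kappa q$. In mode I this number is negative. In mode II every head survives, so a test of cost zero requires a whole bundle of its block to be deleted. This can happen in at most $\kappa$ blocks, each of which has $q$ tests. The claim follows.

Every guard retains a red edge. The guards of a pair $\lambda,\lambda'$ therefore cost zero exactly when $S_\lambda\cup S_{\lambda'}\subseteq X$. If this held for fewer than $P$ pairs over all blocks, then
$$\operatorname{cost}(X)\ge(4g-1)PM+M+\nu q-\kappa q=b+N,$$
a contradiction. So it holds for at least $P=\binom\kappa2$ pairs, formed from at most $\kappa$ literals. There must be exactly $\kappa$ such literals, and every two must belong to the same block and to different variables. They describe an assignment $(\xi,a,i)$ in a single block $p$.

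The corresponding sets $S_\lambda$ account for $\kappa w+T-1$ edges of $X$, leaving at most $\eta$ others. No other bundle is wholly deleted. Hence the guards cost exactly $(4g-1)PM$, and the tests cost at most $\nu q-N$. Moreover, the only tests that can lose all their blue edges are those of the form $(j,a,C)$ in block $p$ with $C$ falsified by $\xi$. A head contains at most $N$ such tests.

In mode I, at least one head survives because $\eta=gh-1$. Two surviving heads would cost at least $2(q-N)>q-N$. So exactly one survives, and all $\eta$ remaining deletions are spent on heads. In mode II there are no remaining deletions.

In both modes, then, the edge $c_i$ of block $p$ is not deleted. Exactly $\nu$ heads survive, and at most one of them is in block $p$. At least $N$ of their $\nu q$ tests cost zero. Thus some head $j$ of block $p$ survives, and all $N$ tests $(j,a,C)$ with $C$ falsified by $\xi$ cost zero. None of them lies in $c_i$, so none of these clauses belongs to $\psi(p,j,a,i)$. Therefore $\xi$ satisfies this formula. ∎

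### 5.2 Tightness in every regime

For $\beta,\rho>0$, define
$$\theta(\beta,\rho)=1+\min\Big\{1+\beta,\ \ \beta+\rho,\ \ \max\Big\{\beta,\frac{1+\beta+\rho}{2}\Big\}\Big\},$$
so that $\Gamma(t,t^\beta,t^\rho)=\Theta(t^{\theta(\beta,\rho)})$.

**Theorem 5.2.** *Fix rationals $\beta,\rho>0$, and let $\theta=\theta(\beta,\rho)$. On instances with $b\le t^\beta$ and $r\le t^\rho$, Global and Robust ECC have compressions of size $\tilde O(t^\theta)$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, neither has a compression of size $O(t^{\theta-\varepsilon})$ on these instances for any $\varepsilon>0$, even with two colors.*

*Proof.* The upper bound is Theorem 4.5. For the lower bound, choose exponents as follows.

| Case | $x_g$ | $x_h$ | $x_s$ |
|---|---|---|---|
| $\rho\ge1+\beta$ | $0$ | $1$ | $\beta$ |
| $1\ge\beta+\rho$ | $\beta$ | $\rho$ | $0$ |
| $\beta\ge1+\rho$ | $\beta$ | $0$ | $0$ |
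| otherwise | $\frac{1+\beta-\rho}2$ | $\frac{1+\rho-\beta}2$ | $\frac{\beta+\rho-1}2$ |

In each case the exponents are nonnegative and satisfy
$$x_g+x_h+x_s=\theta-1,\qquad x_g+x_s\le\beta,\qquad x_h+x_s\le\rho.$$
In addition, $x_g+x_h\le1$ or $x_h=0$.

Given $Q$ formulas on $n$ variables, put $u=Q^{1/\theta}$, $g=\lceil u^{x_g}\rceil$, and $h=\lceil u^{x_h}\rceil$. Let $s$ and $T$ be the least powers of two that are at least $u^{x_s}$ and $4u$, respectively. Then $gh\le T$ or $h=1$. Also $Q\le Tghs=O(Q)$, so we can repeat formulas until there are exactly $Tghs$.

Apply Lemma 5.1, where now $\kappa=n+O(\log Q)$. For an absolute constant $c$ and every choice of $w\ge2T$, the lemma gives $b\le c\kappa^6u^\beta$ and $r\le c\kappa^6u^\rho$. Choose
$$w=2T\left\lceil(c\kappa^6)^{1/\min\{\beta,\rho\}}\right\rceil.$$
Since $t\ge w$, the instance satisfies $b\le t^\beta$ and $r\le t^\rho$. Finally,
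$$t<(\kappa+1)w\le u\,\kappa^{O(1)}\le Q^{1/\theta+o(1)}n^{O(1)}.$$
The construction takes polynomial time, so Proposition 2.2 applies. ∎

It follows that neither exponent in the $O(t^2b)$ kernel can be lowered, even if the other is raised arbitrarily.

**Corollary 5.3.** *Let $\varepsilon\in(0,1)$ and $c>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, two-colored Global and Robust ECC have no compression of size $O((t+b)^{3-\varepsilon})$, $O(t^{2-\varepsilon}b^c)$, or $O(t^cb^{1-\varepsilon})$.*

*Proof.* Take $\rho=1+\beta$ in Theorem 5.2, so that $\theta=2+\beta$. For the three claims use $\beta=1$, $\beta<\varepsilon/c$, and $\beta>c/\varepsilon$, respectively. ∎

## 6 Conclusion

Global and Robust ECC have cubic kernels in $t+b$, and this exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Under the same assumption, $\Gamma(t,b,r)$ gives the optimal compression exponent whenever the budget and rank are bounded by fixed positive powers of $t$.

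Two questions remain. Theorem 4.5 produces instances of an auxiliary problem, and we do not know whether an ECC instance with $\tilde O(\Gamma)$ incidences can always be produced instead. Also, our lower bound allows the rank to be an arbitrarily small power of $t$, but not a constant. It would be interesting to know whether $\tilde O(tb)$ is already optimal for graphs.
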